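# Weisfeiler and Leman Read the Arrow of Time: A Sharp Threshold for the Completeness of Message Passing in Temporal Event Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing on the augmented event graph of Heeg, Sauer, Mutzel and Scholtes is a one-sided test for time-respecting path isomorphism. We show when this test becomes complete. Take any directed static graph on $n$ nodes with minimum degree at least $d\ge C_\varepsilon\ln n$, and give its edges independent uniform timestamps in $[0,1]$. If the waiting time is at least $(1+\varepsilon)\ln n/(3d^2)$, then with high probability six Weisfeiler-Leman rounds give every node its own color, and the test distinguishes the temporal graph from every non-isomorphic one. The constant $1/3$ is optimal, and below a constant times $\ln n/(kd^2)$ even the $k$-dimensional test can fail. We also give a criterion for arbitrary independent timestamp distributions, which covers noisy versions of adversarial data. Finally, our method shows that three rounds of color refinement suffice for every randomly perturbed static graph above the connectivity threshold, as conjectured by Gaudio, Rácz and Sridhar.

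## 1 Motivation

A temporal graph neural network should recognize which events can follow one another along time-respecting paths. Heeg et al. [10] formalized this *causal topology* through time-respecting path isomorphism. They reduced it to isomorphism of a static *augmented event graph*, on which message passing is as expressive as the directed Weisfeiler-Leman test D-WL.

This leaves open how much of the causal topology message passing actually sees. Their experiments compare temporal graphs that share a static topology and differ by randomized timestamps, and the model classifies the empirical ones perfectly. Yet the test has obvious blind spots. If no event has a successor, only the static topology remains, and on a regular graph all nodes look alike. The network also never sees a timestamp, so it cannot use timestamps as identifiers.

We ask how much temporal structure is needed to remove these blind spots for *every* static topology. Our contributions are:

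- We introduce the *causal uncertainty* of a node. For arbitrary independent timestamp distributions, uncertainty of order $\ln n$ at each node makes six rounds separate all nodes. D-WL then identifies the temporal graph (Theorem 1, Corollary 2).
- For uniform timestamps we find the sharp threshold $\delta=\ln n/(3d^2)$, over all static topologies of minimum degree $d$ and all edge multiplicities (Theorems 3 and 4).
- We show that the $k$-dimensional test lowers this threshold by at most a factor $O(k)$, and that three rounds do not suffice near it (Theorem 4).
- We prove that three rounds of color refinement separate all nodes of any static graph after a random perturbation of density $(1+\varepsilon)\ln n/n$ (Theorem 5).

## 2 Related Work

Souza et al. [17] and Wałęga and Rawson [18] characterize temporal architectures by Weisfeiler-Leman tests that read timestamp values. Madathil, Meeks and Roth [13] characterize an order-preserving notion of isomorphism by homomorphism counts. Heeg et al. [10] retain only the time-respecting paths. To our knowledge, no completeness theorem for their test on random temporal graphs was known. Random node features also increase expressive power [1, 14], but there the network receives the random values. Our network is deterministic and sees only the augmented event graph.

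For random temporal graphs, thresholds are known for reachability [6] and for motifs of bounded duration [3]. Kivelä et al. [12] study percolation of the event graph as the waiting time grows.

The closest results concern static graphs. Babai, Erdős and Selkow [4] showed that color refinement identifies almost all graphs. Gaudio, Rácz and Sridhar [9] proved that neighborhoods of radius three suffice in $G(n,p)$ above the connectivity threshold. For perturbations of a fixed graph they needed $np=\omega(\log^2n)$ and small second neighborhoods, and they conjectured that both conditions can be relaxed. Anastos, Kwan and Moore [2] handled every base graph with $np\ge(1+\varepsilon)\ln n$, without a constant bound on the number of rounds.

The proof in [2] uses the expansion of the added random edges. We have no such edges: the static topology is fixed and may be disconnected or highly symmetric. From [9] we take the idea of a three-level signature. From [2] we take the use of anticoncentration for signed walk counts, and of untouched subgraphs for lower bounds. Our main tools are decoupling, as used by Costello, Tao and Vu [7], and an inequality of Ferber, Jain and Zhao [8].

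## 3 Preliminaries

A *temporal graph* $G^\tau=(V,E^\tau)$ has $n$ nodes and a finite set of *events* $(y,x;t)$ with $y\ne x$ and $t\in\mathbb R$. We write $T(y,x)$ for the set of timestamps on $(y,x)$. Fix a waiting time $\delta\in(0,\infty]$. The event $(x,z;t')$ is a *successor* of $(y,x;t)$, and the latter is its *predecessor*, if $0<t'-t\le\delta$. For integer timestamps this is the convention of [10].

The *time-aggregated graph* $G^a$ has an edge $(y,x)$ of multiplicity $|T(y,x)|$ whenever this number is positive. Its *minimum degree* is the least number of distinct in-neighbors or of distinct out-neighbors of a node.

**Definition 1 (Augmented event graph [10]).** The graph $G^{\rm aug}$ has vertex set $V\cup E^\tau$, with labels that tell nodes from events. It has edges $y\to(y,x;t)\to x$, and an edge from each event to each of its successors.

Two temporal graphs are time-respecting path isomorphic exactly when their augmented event graphs are isomorphic [10, Theorem 1]. The proof does not use integrality of timestamps. We call such temporal graphs *isomorphic*. Their time-aggregated graphs are then isomorphic too.

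D-WL starts from the labels of $G^{\rm aug}$. In each round, the new color of a vertex records its old color and the two multisets of colors of its in-neighbors and out-neighbors. A Dir-GNN with injective layers makes the same distinctions, using one layer per round [16].

**Definition 2 (Separation and identification).** We say that $k$ rounds *separate the nodes* if the elements of $V$ have distinct colors after round $k$. D-WL *identifies* $G^\tau$ if every temporal graph with the same multiset of colors in every round is isomorphic to $G^\tau$.

The following elementary step connects the two notions. It is proved in Appendix B.

**Lemma 1.** *If six rounds separate the nodes, then D-WL identifies $G^\tau$. If in addition every edge carries one event, the multiset of colors after round eight determines $G^\tau$ up to isomorphism.*

**Definition 3 (Random timestamps).** In an *independent model*, the sets $T(y,x)$ are independent random finite sets. In the *uniform model on $G^a$*, an edge of multiplicity $m$ receives $m$ independent uniform timestamps in $[0,1]$.

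We write $L=\ln n$. *With high probability* (whp) means with probability $1-o(1)$ as $n\to\infty$, uniformly over the graphs considered.

## 4 Completeness of Message Passing in Event Graphs

Let $\xi_{yx}=T(y,x)$, and call $\xi_x=(\xi_{xz})_z$ the *row* of $x$. Let $\varphi_x(t)$ count the events that leave $x$ during $(t,t+\delta]$. Then
$$N_{yx}=\sum_{t\in T(y,x)}\varphi_x(t)$$
counts the time-respecting paths of length two that begin with the edge $(y,x)$. We put $N_{xx}=0$.

**Definition 4 (Causal uncertainty).** For $U\subseteq V$, let
$$q_{yx}=1-\max_k\Pr[N_{yx}=k\mid\xi_x],\qquad h_U(x)=\sum_{y\in U}q_{yx}.$$

Thus $h_V(x)$ is the expected number of errors in the best guess of the numbers $N_{yx}$, given all events that leave $x$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix an independent model, a waiting time and a set $U\subseteq V$. With probability $1-O(1/n)$, the following implication holds: if $h_U(x)\ge C\ln n$ for all $x\in U$, then after six rounds every node of $U$ has a color that no other node has.*

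For $U=V$, Lemma 1 turns this into identification. Smaller sets $U$ allow for nodes of low activity. The timestamps on a single edge may be dependent, for example bursty.

*Proof sketch.* Define
$$f(x)=\sum_yN_{yx},\qquad g_x=X^{f(x)}\sum_yN_{yx}Y^{f(y)}\in\mathbb Z[X,Y].\tag{1}$$
If two nodes have the same color after six rounds, then an identity $\sum_xa_xg_x=0$ holds with many nonzero coefficients. Its terms are strongly dependent. We take a sixfold finite difference in suitably chosen timestamps. This cancels all terms outside a small bipartite structure, whatever the static topology. A rank argument shows that the remaining sum vanishes with polynomially small probability. (Full proof in Appendices A and B.) ∎

**Corollary 2 (Noisy timestamps).** *There is an absolute constant $C_1$ with the following property. Fix $G^a$ and let its events have independent timestamps. Suppose that each node $x$ has an interval $I_x$ of length at most $\sigma$, together with $d$ leaving events and $d$ entering events from distinct nodes, whose timestamp distributions are all at least $\alpha$ times the uniform distribution on $I_x$. If*
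$$\min\{\alpha d,\ \alpha^2d^2\delta/\sigma\}\ge C_1\ln n,$$
*then whp six rounds separate the nodes.*

The proof is in Appendix C. We give two examples.

- Take any temporal graph of minimum degree $d$ with timestamps in $[0,1]$, and let $\delta=\infty$. It suffices to redraw each timestamp uniformly with probability $C_1\ln n/d$.
- Shift each timestamp by a uniform amount in $[0,\delta/2]$, as in the experiments of [10]. It suffices that each node has one window of length $\delta/4$ in which it sends $2C_1\ln n$ events and receives events from $2C_1\ln n$ nodes.

In the uniform model we obtain the exact constant.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Let $G^a$ have minimum degree at least $d\ge C_\varepsilon\ln n$ and arbitrary multiplicities. If*
$$\delta\ge(1+\varepsilon)\frac{\ln n}{3d^2},$$
*then in the uniform model whp six rounds separate the nodes and D-WL identifies $G^\tau$.*

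*Proof sketch.* A node can be the first, middle or last node of a time-respecting path of length two. Each role occurs about $\delta d^2$ times or more. Two nodes therefore have nearly equal path counts with probability at most $e^{-(6-o(1))\delta d^2}$, which beats the number of pairs. The argument for Theorem 1 turns differences in these counts into different colors. (Full proof in Appendix C.) ∎

In a $d$-regular graph at the threshold, an event has about $\ln n/(3d)$ successors on average. For $d\gg\ln n$, message passing thus becomes complete while almost all events still have no successor or predecessor.

## 5 Limits of Message Passing in Event Graphs

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$, and there is an absolute $c_0>0$, with the following property. Let $C_\varepsilon\ln n\le d\le n/3$. In each case below there is a graph of minimum degree at least $d$, with one event per edge, on which the conclusion holds whp in the uniform model.*

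1. *If $\delta\le(1-\varepsilon)\ln n/(3d^2)$, no number of rounds separates the nodes. If moreover $n=3d$, D-WL does not identify $G^\tau$.*
2. *If $k\le\sqrt n$ and $\delta\le c_0\ln n/(kd^2)$, the $k$-dimensional Weisfeiler-Leman test on $G^{\rm aug}$ does not identify $G^\tau$.*
3. *If $n=3d$ and $\delta=O(\ln n/d^2)$, three rounds do not separate the nodes.*

*Proof sketch.* Below the threshold, some nodes lie on no time-respecting path of length two. We arrange that such nodes are twins, or form a Cai-Fürer-Immerman graph. For the last claim, most nodes receive one of only polylogarithmically many colors. (Full proof in Appendix D.) ∎

**Comparison with static graphs.** Our argument also applies to undirected static graphs. Here $\triangle$ denotes the symmetric difference of edge sets.

**Theorem 5.** *Fix $\varepsilon>0$. For every graph $G_0$ on $n$ nodes and $(1+\varepsilon)\ln n/n\le p\le1/2$, whp three rounds of color refinement, started from the constant coloring, give distinct colors to all nodes of $G_0\triangle G(n,p)$.*

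The proof is in Appendix E. In particular, all rooted neighborhoods of radius three are non-isomorphic. This confirms the conjecture in [9, Section 1.2] for perturbation by symmetric difference, and strengthens [2, Theorem 1.2]. Two rounds do not suffice, by [9, Theorem 1.1].

## 6 Conclusion

Slightly more than $\ln n$ random time-respecting paths of length two per node make message passing complete on every static topology of sufficiently large minimum degree. With one event per edge, an eight-layer network with injective layers and readout then computes a complete invariant of the causal topology.

**Limitations and Open Issues.** Our results concern expressive power and say nothing about training. They require independence across directed edges, so they do not cover undirected contacts with a shared timestamp. The threshold for separation is sharp for all $C_\varepsilon\ln n\le d\le n/3$. For identification, we show that the constant $1/3$ cannot be improved uniformly in $d$, and that the order of magnitude is right for each such $d$. The optimal number of rounds for separation lies between four and six.

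## References

1. R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI 2021.
2. M. Anastos, M. Kwan, B. Moore. Smoothed analysis for graph isomorphism. STOC 2025. arXiv:2410.06095.
3. H. Austin, G. Mertzios, P. Spirakis. Sharp thresholds for temporal motifs and doubling time in random temporal graphs. MFCS 2026.
4. L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. SIAM J. Comput. 9, 1980.
5. J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica 12, 1992.
6. A. Casteigts, M. Raskin, M. Renken, V. Zamaraev. Sharp thresholds in random simple temporal graphs. FOCS 2021.
7. K. Costello, T. Tao, V. Vu. Random symmetric matrices are almost surely nonsingular. Duke Math. J. 135, 2006.
8. A. Ferber, V. Jain, Y. Zhao. On the number of Hadamard matrices via anti-concentration. arXiv:1808.07222.
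9. J. Gaudio, M. Rácz, A. Sridhar. Average-case and smoothed analysis of graph isomorphism. arXiv:2211.16454.
10. F. Heeg, J. Sauer, P. Mutzel, I. Scholtes. Weisfeiler and Leman follow the arrow of time: Expressive power of message passing in temporal event graphs. arXiv:2505.24438.
11. L. Hella. Logical hierarchies in PTIME. Inf. Comput. 129, 1996.
12. M. Kivelä, J. Cambe, J. Saramäki, M. Karsai. Mapping temporal-network percolation to weighted, static event graphs. arXiv:1709.05647.
13. J. Madathil, K. Meeks, M. Roth. The parameterised complexity of temporal motif counting, and a Lovász-style isomorphism theorem. arXiv:2607.08614.
14. R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809.
15. B. Rogozin. An estimate for concentration functions. Theory Probab. Appl. 6, 1961.
16. E. Rossi et al. Edge directionality improves learning on heterophilic graphs. LoG 2023.
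17. A. Souza, D. Mesquita, S. Kaski, V. Garg. Provably expressive temporal graph networks. NeurIPS 2022.
18. P. Wałęga, M. Rawson. Expressive power of temporal message passing. arXiv:2408.09918.

## Appendix A: Cancellation Is Unlikely

Throughout the appendices $n$ is sufficiently large. For a discrete random vector $F$, let $\nu(F)=1-\max_z\Pr[F=z]$. Besides the Chernoff and McDiarmid inequalities, we use three known facts.

**Rogozin's inequality [15].** For independent integer random variables $F_i$ and any $z$,
$$\Pr\Big[\sum_iF_i=z\Big]\le C_0\Big(\sum_i\nu(F_i)\Big)^{-1/2},$$
where $C_0$ is absolute.

**Halász-type inequality [8, Theorem 1.11].** Let $M$ be even. Suppose that real vectors $v_i$ are partitioned into $M$ groups, each of rank at least $s$. For independent uniform signs $\sigma_i$,
$$\Pr\Big[\sum_i\sigma_iv_i=0\Big]\le\Big(2^{-M}\tbinom M{M/2}\Big)^s\le M^{-s/2}.$$

**Decoupling (see [7]).** Let an event $E$ depend on $m$ independent blocks of variables. Take two independent copies of each block, and let $E^\omega$ use the copies selected by $\omega\in\{0,1\}^m$. Then $\Pr[E]^{2^m}\le\Pr[\bigcap_\omega E^\omega]$. This follows from $m$ applications of Cauchy–Schwarz.

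We work in an abstract setting. The variables $\xi_{yx}$, for $y\ne x$, are independent. Each $N_{yx}$ is a nonnegative integer function of $\xi_{yx}$ and the row $\xi_x$, and $N_{xx}=0$. Define $q_{yx}$, $h_U$, $f$ and $g_x$ as in Section 4.

Fix distinct nodes $u,v$ and pairwise disjoint sets
$$R_1,R_2,R_3,\ S_1,\dots,S_M,\ W\subseteq V\setminus\{u,v\}.$$
Put $R=\bigcup_iR_i$ and $S=\bigcup_jS_j$. For each $x\in V$, let $a_x$ be an integer function of $\xi_x$ and of the variables with an index in $\{u,v\}$. Let $\mathcal G$ be the event that the following hold.

- **(G1)** $h_{R_i}(w)\ge\gamma L$ for all $i$ and all $w\in W\cup S$.
- **(G2)** $h_{S_j\setminus B}(x)\ge\sqrt L$ for all $j$, all $x\in W$ and all sets $B$ with $|B|\le\gamma L$.
- **(G3)** $a_x\ne0$ for at least $\gamma L$ nodes $x\in W$.

**Proposition 6.** *For every $\gamma\in(0,1]$ there is $M$ such that, for all $n\ge n_0(\gamma)$,*
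$$\Pr\Big[\mathcal G\text{ and }\sum_xa_xg_x=0\Big]\le n^{-3}.$$

*Proof.* Put $k=\lfloor\gamma L/4\rfloor$. Choose constants in the following order:

- $\theta\in(0,1)$ with $(8\sqrt\theta)^{\gamma/5}\le e^{-300}$;
- $\rho>0$ with $7C_0\rho\le\theta\sqrt\gamma$ and $\rho^2\le\gamma/10$;
- an even $M$ with $M^{-\rho^2/4}\le e^{-300}$.

With $r=\lfloor\rho\sqrt L\rfloor$ we then have
$$r^2\le k/2,\qquad 8^k\theta^{k/2}\le n^{-300},\qquad M^{-r^2/2}\le n^{-300}.\tag{2}$$

**Step 1: A bipartite structure of large rank.** Expose the rows of $W$ and all variables with an index in $\{u,v\}$. This determines (G2) and (G3), which we may assume. Choose $J\subseteq W$ of size $4k$ on which $a_x\ne0$.

Next expose the rows of $S$. The entries $N_{yx}$ with $y\in S$ and $x\in J$ are conditionally independent. Fix $j$, and reveal the vectors $(N_{yx})_{y\in S_j}$ for $x\in J$ one at a time. We use Odlyzko's argument (see [8]). In a subspace of dimension less than $2k$, some set $B$ of fewer than $2k$ coordinates determines the others. By (G2), the next vector lies in such a subspace with probability at most
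$$\prod_{y\in S_j\setminus B}(1-q_{yx})\le e^{-\sqrt L}.$$
If the $4k$ vectors have rank less than $2k$, this happens at least $2k$ times. The probability of this for some $j$ is at most $M\,2^{4k}e^{-2k\sqrt L}\le n^{-4}$.

Otherwise each $S_j$ contains a set $K_j$ of $2k$ nodes $y$ for which the vectors
$$m_y=(a_xN_{yx})_{x\in J}$$
are linearly independent. Put $K=\bigcup_jK_j$. Condition (G1) is now determined, and we assume it. Finally, expose all variables except the $\xi_{zw}$ with $z\in R$ and $w\in J\cup K$. All remaining probabilities are conditional on what has been exposed.

**Step 2: Decoupling.** Divide the unexposed variables into the six blocks $R_i\times J$ and $R_i\times K$. Write
$$\Phi=\sum_xa_xg_x=\sum_{x\ne y}a_xN_{yx}X^{f(x)}Y^{f(y)}.$$
Take two copies of each block, and let $\Delta\Phi=\sum_{\omega\in\{0,1\}^6}(-1)^{|\omega|}\Phi^\omega$. By decoupling,
$$\Pr[\Phi=0]^{64}\le\Pr[\Delta\Phi=0].\tag{3}$$

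A term of $\Phi$ contributes to $\Delta\Phi$ only if it depends on all six blocks. The term indexed by $(x,y)$ depends only on unexposed variables with an index in $\{x,y\}$. A node of $R_i$ occurs as an index in two blocks. A node of $J$ occurs in the three blocks for $J$, and likewise for $K$. Other nodes occur in none. Hence a term contributes only if one of $x,y$ lies in $J$ and the other in $K$. For these terms, $a_xN_{yx}$ is already exposed.

For $w\in J\cup K$, write $f(w)=c_w+F_{w1}+F_{w2}+F_{w3}$, where $c_w$ is exposed and $F_{wi}=\sum_{z\in R_i}N_{zw}$. The row of $w$ is exposed, so each of these $N_{zw}$ depends only on $\xi_{zw}$. Denote second copies by primes, and put
$$Z_w(X)=X^{c_w}\prod_{i=1}^3\big(X^{F_{wi}}-X^{F'_{wi}}\big).$$
The polynomials $Z_w$ are independent, and each has the same distribution as its negative. We obtain
$$\Delta\Phi=\sum_{y\in K}H_y,\qquad H_y=P_y(X)Z_y(Y)+Z_y(X)Q_y(Y),\tag{4}$$
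where
$$P_y=\sum_{x\in J}a_xN_{yx}Z_x,\qquad Q_y=a_y\sum_{x\in J}N_{xy}Z_x.$$

By (G1) and Rogozin's inequality, $F_{wi}$ takes any given value with probability at most $p_0=C_0/\sqrt{\gamma L}$. Thus $\Pr[Z_w=0]\le3p_0$. A nonzero $Z_w$ has degree $c_w+\sum_i\max(F_{wi},F'_{wi})$, which takes any given value with probability at most $2p_0$. The nonzero polynomials in an $s$-dimensional subspace of $\mathbb R[X]$ have exactly $s$ different degrees. Consequently,
$$\Pr[Z_w\in\mathcal U]\le(3+4r)p_0\le\theta\quad\text{for every subspace }\mathcal U\text{ with }\dim\mathcal U\le2r.\tag{5}$$

**Step 3: The polynomials $P_y$ have large rank.** We claim that, except with probability $M8^k\theta^{k/2}$,
$$\dim\operatorname{span}\{P_y:y\in K'\}\ge r\quad\text{for all }j\text{ and all }K'\subseteq K_j\text{ of size }k.\tag{6}$$

Fix $K'$. Apply Gaussian elimination to the independent vectors $m_y$ with $y\in K'$. This gives a set $I\subseteq J$ of size $k$ such that the span in (6) contains $Z_x+Z_x^*$ for each $x\in I$. Here $Z_x^*$ is a fixed linear combination of the $Z_{x'}$ with $x'\in J\setminus I$.

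Condition on these $Z_{x'}$, and reveal $Z_x$ for $x\in I$ one at a time. Suppose that the span of the earlier polynomials $Z_x+Z_x^*$ has dimension less than $r$. The next one fails to enlarge it only if $Z_x$ lies in a given subspace of dimension at most $r$. By (5), this has probability at most $\theta$. A final dimension below $r$ requires at least $k/2$ failures, so it has probability at most $2^k\theta^{k/2}$. There are at most $M4^k$ sets $K'$, which proves the claim.

Fix all $Z_x$ with $x\in J$, and assume (6). This also fixes every $P_y$ and $Q_y$.

**Step 4: The polynomials $H_y$ have large rank.** Let $\mathcal H\subseteq\mathbb R[X,Y]$ be a subspace of dimension less than $r^2$. Define
$$\mathcal U_y=\{Z\in\mathbb R[X]:P_y(X)Z(Y)+Z(X)Q_y(Y)\in\mathcal H\}.$$
Call $y$ *blocked* if $\dim\mathcal U_y\ge2r$. We claim that fewer than $k$ nodes of each $K_j$ are blocked.

Otherwise, (6) gives $r$ blocked nodes, which we index by $1,\dots,r$, with linearly independent $P_1,\dots,P_r$. Choose subspaces $\mathcal U'_i\subseteq\mathcal U_i$ of dimension $2r$, and consider the linear map
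$$\bigoplus_{i=1}^r\mathcal U'_i\to\mathcal H,\qquad(A_i)_i\mapsto\sum_i\big(P_i(X)A_i(Y)+A_i(X)Q_i(Y)\big).$$
Let $(A_i)_i$ be in its kernel. In the variable $X$, apply a linear functional that is $1$ on $P_i$ and $0$ on the other $P_{i'}$. This shows that $A_i\in\operatorname{span}\{Q_1,\dots,Q_r\}$. Hence the kernel has dimension at most $r^2$. The image then has dimension at least $2r^2-r^2>\dim\mathcal H$, a contradiction.

Now reveal up to $k$ of the polynomials $Z_y$ with $y\in K_j$. At each step, let $\mathcal H$ be the span of the $H_y$ revealed so far. While $\dim\mathcal H<r^2$, choose an unrevealed node $y$ that is not blocked. One exists because $|K_j|=2k$. By (5),
$$\Pr[H_y\in\mathcal H]=\Pr[Z_y\in\mathcal U_y]\le\theta.$$
Since $r^2\le k/2$, the group $\{H_y:y\in K_j\}$ has rank less than $r^2$ with probability at most $2^k\theta^{k/2}$.

**Step 5: Random signs.** The $Z_y$ are independent and symmetric, and $H_y$ is linear in $Z_y$. So $\sum_yH_y$ has the same distribution as $\sum_y\sigma_yH_y$ with independent uniform signs. If all $M$ groups have rank at least $r^2$, the Halász-type inequality bounds the probability that this sum vanishes by $M^{-r^2/2}$.

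Together with (2), Steps 3 to 5 give $\Pr[\Delta\Phi=0]\le(2M+1)n^{-300}$. By (3), $\Pr[\Phi=0]\le n^{-4}$. Adding the failure probability from Step 1 completes the proof. ∎

## Appendix B: Separation and Identification

**Lemma 7.** *If nodes $u,v$ have the same color after six rounds, then*
$$\sum_x(N_{xu}-N_{xv})g_x=0\qquad\text{and}\qquad\sum_x(N_{ux}-N_{vx})g_x=0.$$

*Proof.* The colors determine the following information.

1. After round one, an event determines its number of successors.
2. After round two, a node $x$ determines $f(x)$, by summing over its entering events.
3. After round three, an event $(y,x;t)$ determines $f(y)$.
4. After round four, a node $x$ determines $g_x$.
5. After round five, an event $(y,x;t)$ determines $g_y$ and $g_x$.
6. After round six, a node $u$ determines $\sum_xN_{xu}g_x$ and $\sum_xN_{ux}g_x$. These are sums over its entering and leaving events, weighted by their numbers of successors. ∎

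*Proof of Theorem 1.* Take $M$ from Proposition 6 with $\gamma=1$, and let $C=60(M+4)$. Independently of the timestamps, assign each node of $U$ to a uniformly random one of the $M+4$ parts $R_i,S_j,W$. Let $\mathcal B$ be the event that $h_D(x)\ge30L$ for every part $D$ and every $x\in U$. Condition on the timestamps and apply Chernoff's inequality. The probability that the hypothesis of the theorem holds but $\mathcal B$ fails is $O(n^{-6})$.

Fix the partition, a node $u\in U$ and a node $v\ne u$. Remove $u,v$ from their parts. On $\mathcal B$, conditions (G1) and (G2) hold, and $h_W(u)\ge29L$.

Put $a_x=N_{xu}-N_{xv}$. Condition on all variables except the $\xi_{xu}$ with $x\in W$. This determines $h_W(u)$. The events $a_x\ne0$ for $x\in W$ are then independent, with probabilities at least $q_{xu}$. If $h_W(u)\ge29L$, condition (G3) fails with probability at most $e^{-29L/8}\le n^{-3}$.

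By Lemma 7 and Proposition 6, the probability that $\mathcal B$ holds and $u,v$ have the same color is at most $2n^{-3}$. Sum over all pairs. ∎

*Proof of Lemma 1.* After round seven, the color of an event determines its endpoints. If each edge carries one event, all vertices of $G^{\rm aug}$ now have distinct colors. The colors after round eight list their neighbors, and so determine $G^{\rm aug}$.

In general, consider a second temporal graph with the same multisets of colors. Run D-WL on the disjoint union until it is stable. Match the nodes by color. The events of each color lie on a single edge in either graph, and we match them in temporal order. This bijection preserves incidence between nodes and events.

Consider two classes $e_1,e_2,\dots$ and $e'_1,e'_2,\dots$ in one of the graphs, each in temporal order. By stability, each $e_i$ has the same number $b$ of successors in the second class, and each $e'_j$ has the same number $a$ of predecessors in the first. Suppose that $a,b>0$. These successor and predecessor sets are intervals.

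Since $e'_1$ has a predecessor, it is later than $e_1$. Since $e_1$ has a successor, $e'_1$ is at most $\delta$ later than $e_1$. Hence the predecessors of $e'_1$ are $e_1,\dots,e_a$, and each of them has the successors $e'_1,\dots,e'_b$. This exhausts their degrees between the two classes. Removing them and repeating shows that $e'_j$ succeeds $e_i$ exactly when $\lceil i/a\rceil=\lceil j/b\rceil$. The numbers $a,b$ agree in the two graphs, so the bijection is an isomorphism. ∎

## Appendix C: Noisy and Uniform Timestamps

For a function $F$ on $[0,1]$, write $\nu(F)$ for $\nu(F(t))$ with $t$ uniform.

**Lemma 8.** *Let $\varphi_0:[0,1]\to\mathbb Z$ be measurable, let $s_1,\dots,s_m$ be independent and uniform in $[0,1]$, and put*
$$\varphi(t)=\varphi_0(t)+|\{i:t<s_i\le t+\delta\}|.$$
*With $c=1/4000$, we have $\nu(\varphi)\ge c\min(1,\delta m)$ with probability at least $1-e^{-cm}$.*

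*Proof.* We may assume $\delta\le1$. Let $\zeta=\min(\delta,1/(1000m))$. Draw $m$ further points to obtain an independent copy $\varphi'$. Call one of the $2m$ points $s_i$ *isolated* if it has distance at least $\zeta$ from $0$, from $1$, and from all $s_j$ and $s_j-\delta$ with $j\ne i$.

A point fails to be isolated with probability at most $2\zeta+8m\zeta\le0.01$. Isolated points are $\zeta$-separated, so moving one point changes their number by at most $5$. By McDiarmid's inequality, at least $m$ points are isolated, except with probability $e^{-m/30}$.

For isolated $s_i$, the function $\varphi-\varphi'$ takes two different constant values on $(s_i-\zeta/2,s_i)$ and $(s_i,s_i+\zeta/2)$. These intervals are disjoint for different $i$. With $m$ isolated points we therefore get
$$\nu(\varphi)+\nu(\varphi')\ge\nu(\varphi-\varphi')\ge m\zeta/2.$$
It follows that $\Pr[\nu(\varphi)<m\zeta/4]^2\le e^{-m/30}$. ∎

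*Proof of Corollary 2.* Fix $x$. View each of the $d$ leaving timestamps as a mixture that is uniform on $I_x$ with probability $\alpha$. Except with probability $e^{-\alpha d/8}$, at least $\alpha d/2$ of them use the uniform component. Condition on this choice and on the other leaving timestamps. By Lemma 8, rescaled to $I_x$, we have
$$\nu(\varphi_x|_{I_x})\ge c\min\{1,\alpha d\delta/(2\sigma)\},$$
except with probability $e^{-c\alpha d/2}$.

Consider one of the $d$ entering events $(y,x;t)$. Given the row of $x$ and the other timestamps on $(y,x)$, the count $N_{yx}$ is a constant plus $\varphi_x(t)$. Hence $q_{yx}\ge\alpha\,\nu(\varphi_x|_{I_x})$. For large $C_1$, whp all nodes thus satisfy
$$h_V(x)\ge\tfrac c2\min\{\alpha d,\alpha^2d^2\delta/\sigma\}\ge CL.$$
Apply Theorem 1. ∎

For the exact constant we need two elementary bounds. First, a sum $\Sigma$ of independent indicators with mean at least $\mu$ satisfies
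$$\mathbb E\,\eta^\Sigma\le e^{-(1-\eta)\mu}\qquad(0<\eta<1).\tag{7}$$
Second, let $F$ be a constant plus $j\in\{1,2\}$ independent random vectors, each with $\nu\ge\theta$, where $\theta\le1/2$. Then
$$\Pr[F\ne0]\ge j\theta(1-\theta).\tag{8}$$
For $j=2$, this holds because $\sum_ip_ip'_i\le(1-\theta)^2+\theta^2$ for any two distributions with all masses at most $1-\theta$.

*Proof of Theorem 3.* Put $\lambda=\delta d^2$ and $\beta=\delta d$. Corollary 2 with $\alpha=\sigma=1$ covers $\lambda\ge C_1L$. We may therefore assume
$$(1+\varepsilon)L/3\le\lambda\le C_1L.$$
Let $\eta=\varepsilon/24$ and $\kappa=8/c$. Choose $\gamma\le\eta/30$ with $4\gamma\ln(1/\eta)\le\varepsilon/2$, and take $M$ from Proposition 6. We choose $C_\varepsilon$ last. Since $\beta\le C_1/C_\varepsilon$, we may assume that $\beta$ is sufficiently small. In particular, $\kappa\beta\le1/4$ and $\beta\le\eta/2$.

**The partition.** Put each node in $R_i$ with probability $\eta/4$, in $S_j$ with probability $\eta/(4M)$, and otherwise in $W$. By Chernoff's inequality, some outcome has the following property even after any two nodes are removed from their parts. Every node has at least $\eta d/5$ in-neighbors in each $R_i$, at least $\eta d/(5M)$ in each $S_j$, and at least $d'=\lceil(1-2\eta)d\rceil$ in $W$. The same holds for out-neighbors. Fix such a partition.

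**A typical event.** Let $\psi_x(t)$ count the events that enter $x$ during $[t-\delta,t)$. Let $\mathcal E$ be the event that, for all distinct $w,x$:

- **(E1)** $\nu(\varphi_w)\ge(1-\eta)\beta$ and $\nu(\psi_w)\ge(1-\eta)\beta$;
- **(E2)** $\nu((\varphi_w,\psi_x))\ge2(1-\eta)\beta$;
- **(E3)** $\nu(\varphi_w)\ge8\beta$ if at least $\kappa d$ events leave $w$.

We show that $\mathcal E$ holds whp. If $\varphi_w$ or $\psi_x$ counts at least $\kappa d$ events, Lemma 8 or its time reversal gives it $\nu\ge8\beta$. This settles every condition in which that function occurs.

Each remaining function has support of measure at most $\kappa\beta\le1/4$. For such a function, or a pair of them, $\nu$ equals the measure of the support. This support contains $m$ independent random intervals of length $\delta$, truncated to $[0,1]$. Here $m=d$ for (E1), and $m=2d-2$ for (E2), where we ignore the edge $(w,x)$. Their union has expected measure at least
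$$(1-2\delta)\big(1-(1-\delta)^m\big)\ge(1-\eta/3)m\delta.$$
By McDiarmid's inequality, it falls more than $\eta m\delta/3$ below its mean with probability at most $e^{-2\eta^2m/9}\le n^{-3}$. A union bound proves the claim.

On $\mathcal E$, every edge $(y,x)$ has $q_{yx}\ge\nu(\varphi_x)\ge\beta/2$. Thus (G1) and (G2) hold, because
$$\frac{\eta d}5\cdot\frac\beta2\ge\gamma L,\qquad\Big(\frac{\eta d}{5M}-\gamma L\Big)\frac\beta2\ge\frac{\eta\lambda}{20M}\ge\sqrt L.$$
They also hold for the *reversed* temporal graph, in which each $(y,x;t)$ becomes $(x,y;1-t)$. Reversal only reverses the edges of $G^{\rm aug}$, so it does not change the color classes in any round.

**Three families of coefficients.** Fix $u\ne v$ and remove them from their parts. Define
$$a_x=N_{xu}-N_{xv},\qquad b_x=N_{ux}-N_{vx},\qquad\bar b_x=\sum_{t\in T(x,u)}\psi_x(t)-\sum_{t\in T(x,v)}\psi_x(t).$$
The family $\bar b$ is the family $b$ of the reversed graph. Lemma 7 and Proposition 6 apply to $a$ and $b$, and to $\bar b$ in the reversed graph. Hence, with probability at least $1-3n^{-3}$, the event $\mathcal E$ and condition (G3) for any one family force $u,v$ to have different colors.

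It remains to show that
$$\Pr[\mathcal E\text{ and (G3) fails for all three families}]\le2n^{-2-\varepsilon/2}.\tag{9}$$
We use the following consequence of Markov's inequality. If $\mathbb E[\mathbf 1_{\mathcal E}\,\eta^\Sigma]\le e^{-6(1-6\eta)\lambda}$, then, as $6(1-6\eta)\lambda\ge(2+\varepsilon)L$,
$$\Pr[\mathcal E\text{ and }\Sigma\le4\gamma L]\le\eta^{-4\gamma L}n^{-2-\varepsilon}\le n^{-2-\varepsilon/2}.\tag{10}$$

*Case 1: at least $\kappa d$ events leave $u$ or at least $\kappa d$ leave $v$.* By symmetry assume that this holds for $u$. Expose all timestamps except one on each of $d'$ edges from $W$ to $u$. This determines $\varphi_u$. If (E3) holds for $u$, each of these $d'$ nodes independently has $a_x\ne0$ with probability at least $8\beta$. The mean number of such nodes is at least $8\beta d'\ge6\lambda$. Now (7) and (10) give (9).

*Case 2: fewer than $\kappa d$ events leave each of $u,v$.* Select one event on each of $d'$ edges from $u$ to $W$ and $d'$ edges from $v$ to $W$. Call these events *outgoing*. Likewise select $d'$ events from $W$ to $u$ and $d'$ from $W$ to $v$, on distinct edges, and call them *incoming*. We expose the unselected timestamps first, then the outgoing ones, and then the incoming ones.

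For $x\in W$, let $\hat\varphi_x$ and $\hat b_x$ be $\varphi_x$ and $b_x$ computed without the incoming events. Put
$$\Sigma_1=|\{x\in W:\hat b_x\ne0\}|,\qquad\Sigma_2=|\{x\in W:(a_x,\bar b_x)\ne(0,0)\}|.$$

The first exposure determines every $\hat\varphi_x$. On $\mathcal E$,
$$\nu(\hat\varphi_x)\ge\nu(\varphi_x)-2\delta\ge(1-2\eta)\beta.$$
Each $\hat b_x$ is then a constant plus one term $\pm\hat\varphi_x(t)$ for each outgoing event that enters $x$. Whenever the displayed lower bounds on $\nu(\hat\varphi_x)$ hold, (8) shows that $\Sigma_1$ is a sum of independent indicators with mean at least $2(1-5\eta)\lambda$.

The second exposure determines $\Sigma_1$, $\varphi_u$, $\varphi_v$ and all $\psi_x$ with $x\in W$. Each pair $(a_x,\bar b_x)$ is then a constant plus one term for each incoming event that leaves $x$. This term is $(\varphi_u,\psi_x)(t)$ or $-(\varphi_v,\psi_x)(t)$. Whenever (E2) holds for these pairs of functions, (8) shows that $\Sigma_2$ is a sum of independent indicators with mean at least $4(1-5\eta)\lambda$.

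Applying (7) first to $\Sigma_2$ and then to $\Sigma_1$ gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\eta^{\Sigma_1+\Sigma_2}\big]\le e^{-6(1-6\eta)\lambda}.$$
So (10) applies to $\Sigma_1+\Sigma_2$.

Finally, $b_x\ne\hat b_x$ requires an incoming event that leaves $x$ to succeed an event from $u$ or $v$ to $x$. Given the first two exposures, this happens independently for different $x$. The expected number of such $x$ is at most $2\delta\cdot2\kappa d\le1$. Their number therefore reaches $\gamma L$ with probability at most $1/\lceil\gamma L\rceil!\le n^{-3}$.

If their number is below $\gamma L$ and $\Sigma_1+\Sigma_2>4\gamma L$, the three families together have more than $3\gamma L$ nonzero entries in $W$. One of them then satisfies (G3). This proves (9).

A union bound over all pairs $u,v$ shows that six rounds separate the nodes whp. Lemma 1 gives identification. ∎

## Appendix D: Lower Bounds

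*Proof of Theorem 4.* Again put $\lambda=\delta d^2$ and $\beta=\delta d$. Partition $V$ into $A,U,B$ with $|A|=|B|=d$, so that $|U|\ge n/3$. Take all edges from $A$ to $U$, from $U$ to $B$, and from $B$ to $A$. Call a node *silent* if none of its events has a successor or predecessor.

**Part 1.** Condition on the timestamps from $B$ to $A$. The nodes $w\in U$ are then silent independently. Reveal first the events entering $w$, and then those leaving it. For $w$ to be silent, each entering event must avoid a set of times of measure at most $\beta$, and each leaving event a set of measure at most $2\beta$. For large $C_\varepsilon$, the probability of this is at least
$$(1-\beta)^d(1-2\beta)^d\ge e^{-3\lambda/(1-2\beta)}\ge n^{-1+\varepsilon/2}.$$
So whp there are two silent nodes $w,w'\in U$. Exchanging them, together with their events, is an automorphism of $G^{\rm aug}$.

If $n=3d$, by symmetry there are whp also two silent nodes $z,z'\in B$. Delete the events on $(w,z')$ and $(w',z)$. Add a second event on each of $(w,z)$ and $(w',z')$, so close in time to the first that it has no successor or predecessor. This is possible almost surely. The new temporal graph has edges of multiplicity two, so it is not isomorphic to the old one.

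In both graphs, merge $w$ with $w'$ and $z$ with $z'$, and group the events by their merged endpoints. The resulting partitions of the two augmented event graphs have the same class sizes. In both, the number of in-neighbors or out-neighbors that a vertex has in a class depends only on the two classes, and these numbers agree. Hence D-WL does not distinguish the graphs.

**Part 2.** The $k$-dimensional test fails to distinguish two graphs exactly when Duplicator wins the bijective game with $k+1$ pebbles [5, 11]. The uncolored form of the construction in [5] gives non-isomorphic graphs $F,F'$ of bounded degree on $s=O(k)$ nodes for which Duplicator wins with $2k+2$ pebbles.

Place $\lfloor|U|/s\rfloor=\Omega(\sqrt n)$ disjoint copies of $F$ in $U$, replacing each edge by two opposite directed edges. Given the timestamps from $B$ to $A$, the copies are silent independently. A copy has at most $3sd$ incident events, and each has at most $3d$ potential successors and predecessors. So all nodes of a copy are silent with probability at least
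$$(1-3\beta)^{3sd}\ge e^{-18s\lambda}\ge n^{-1/4},$$
if $c_0$ is small. Whp some copy is silent.

Replace this copy by $F'$, giving all its internal events one common timestamp. The times that would create a successor or predecessor have measure at most $2sd\delta<1$, so we can keep the copy silent. The subgraphs formed by pairs of opposite edges are now non-isomorphic. Hence so are the temporal graphs.

Duplicator wins on the augmented event graphs by simulating each pebble with two pebbles on $F,F'$. Let $\pi$ be her bijection for the first of them. Let $\pi_w$ be her bijection for the second, once the first is on $w$. For nodes $w,w'$ of the copy, $y\in A$ and $z\in B$, she maps nodes and events by
$$w\mapsto\pi w,\quad(y,w)\mapsto(y,\pi w),\quad(w,z)\mapsto(\pi w,z),\quad(w,w')\mapsto(\pi w,\pi_ww').$$
She fixes all other vertices. This is a bijection, since $\pi_w$ maps the neighbors of $w$ onto those of $\pi w$. As both copies are silent, the only edges at these vertices are incidences between nodes and events. Her strategy preserves those.

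**Part 3.** Use the graph of Part 1. The expected number of successor pairs is $O(nL)$. The expected number of triples of events connected by the successor relation is $O(d^4\delta^2)=O(L^2)$. So whp at least $n/2$ nodes have no event in such a triple, and have at most $L^2$ events with a successor or predecessor.

Each event of such a node is isolated, or is the first or second event of an isolated pair. All nodes have the same color after round one, so the color of the event after round two depends only on which of these cases holds. The color of the node after round three is therefore determined by four counts, each at most $L^2$. Two of these $n/2$ nodes share a color. ∎

## Appendix E: Static Graphs

*Proof of Theorem 5.* We may assume $\varepsilon<1$. Choose $\eta,\gamma,M$ as in the proof of Theorem 3. Fix $u\ne v$. Partition the other nodes into sets $R_i$ of size $\lfloor\eta n/4\rfloor$, sets $S_j$ of size $\lfloor\eta n/(4M)\rfloor$, and a remainder $W$. Order the nodes with $R$ first and $S$ second.

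If $y$ precedes $x$, let $\xi_{yx}$ indicate whether $\{x,y\}$ is an edge of the perturbed graph. Otherwise let $\xi_{yx}=0$. Then $N_{yx}=\xi_{yx}+\xi_{xy}$ is the adjacency matrix, and it fits the setting of Appendix A. We have $q_{yx}=p$ whenever $y$ precedes $x$, so (G1) and (G2) always hold.

Put $a_x=N_{xu}-N_{xv}$. For $x\in W$, these coefficients are independent and nonzero with probability at least $2p(1-p)$. The expected number of nonzero ones is at least $2(1+\varepsilon)(1-2\eta)L$. By (7) and Markov's inequality, as in (10), condition (G3) fails with probability at most $n^{-2-\varepsilon/2}$.

Here $f(x)$ is the degree of $x$. Thus round one determines $f(x)$, round two determines $g_x$, and round three determines $\sum_xN_{xu}g_x$ at $u$. By Proposition 6, the nodes $u,v$ have the same color after three rounds with probability at most $n^{-2-\varepsilon/2}+n^{-3}$. Sum over all pairs. ∎
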